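# A Short Proof of Symmetry Breaking for a Class of $S_N$-invariant Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

Parker and Gedeon studied the stationary points of a sum of $N$ copies of one function on a product of simplices. They proved that a branch with symmetry $S_m\times S_n$ bifurcates, for every splitting $M=m+n$, from a generic $M$-singular point at which a crossing condition holds. We prove this theorem under the same hypotheses, using only the Implicit Function Theorem. All of the branches are read off from one regular system of equations in which $m$ and $n$ do not appear. For $C^4$ cost functions the same system gives the slope of each branch, and its second derivative when the slope vanishes. These formulas correct two further statements of their paper, to which we give counterexamples.

## 1. INTRODUCTION

We consider the family of problems

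$$\max_{q\in\Delta}\ \sum_{\nu=1}^N f(q^\nu,\beta),\tag{1}$$

where $\beta$ is a real parameter and $\Delta$ consists of the $N$-tuples of nonnegative vectors $q^\nu\in\mathbf R^K$ with sum $(1,\dots,1)^T$. Such problems occur in clustering by annealing [5, 11]. The vector $q^\nu$ describes the $\nu$th class, and new clusters appear when classes which coincide move apart as $\beta$ varies.

The main theorem of Parker and Gedeon [10, Theorem 17] describes this event. Suppose that $M$ classes coincide at a stationary point and that their common Hessian is singular. Under generic nondegeneracy conditions and a crossing condition, there is then a branch of stationary points for each splitting $M=m+n$, on which these classes form two groups of sizes $m$ and $n$. The proof in [10] computes the kernel of the Hessian of the Lagrangian and performs a Liapunov–Schmidt reduction. It then uses absolute irreducibility, the isotropy subgroups of $S_M$, and the Equivariant Branching Lemma [6]. The equivariant analysis is continued in [8, 9].

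A shorter route treats each pair $(m,n)$ separately. One restricts to the fixed point space of $S_m\times S_n$, finds the kernel and range of the linearization there, and checks transversality. One then invokes the theorem of Crandall and Rabinowitz [4], or its recent symmetry breaking form due to Breden, Sander and Wanner [3, Theorem 2.4], which is itself proved by a Liapunov–Schmidt reduction.

Our proof needs no reduction, no representation theory and no bifurcation theorem. At a stationary point the gradient of $f$ takes the same value on every class. We therefore look for a short chord, with endpoints $p+s_1z$ and $p+s_2z$, at whose ends the gradients agree. With $s_1$ and $s_2$ as parameters, the equations for this chord are regular, even when it has length zero. The Implicit Function Theorem gives a surface of solutions, and the branch of type $(m,n)$ is the part of this surface over the line $ms_1+ns_2=0$.

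Several ingredients are known. Dividing by the amplitude and solving for the bifurcation parameter is the device of [4], and it is familiar for two-cluster states of coupled oscillators [2]. For $s_1=s_2=0$ our equations become an extended system of the kind used by Werner and Spence [12], and in [3], to locate symmetry breaking points. The ratio of the cluster sizes is treated as a continuous parameter, for a cubic normal form, in [7]. What we add is that for (1) a single system in $(s_1,s_2)$, written in the original variables, yields every one of these branches exactly.

Two statements which follow the existence theorem in [10] are false as printed. Theorem 18 there asserts that $\beta'(0)=0$ on every branch. We show that this holds if and only if $m=n$ or a certain third derivative of $f$ vanishes. This agrees with the known behavior of $S_M$-equivariant vector fields [1, 6]. Theorem 20 there gives a sign rule for $\beta''(0)$, and even when $\beta'(0)=0$ this rule can miss a term. We prove corrected forms of both statements. We do not discuss stability.

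Section 2 fixes notation, and Section 3 states the hypotheses and constructs the symmetric branch. The main theorem is proved in Section 4.1. Section 4.2 checks that our formulation agrees with that of [10], and Section 4.3 determines the direction of the branches. The counterexamples are in Section 5.

## 2. PRELIMINARIES

### 2.1. Notation

We use the following conventions.

- The function $f$ is of class $C^k$, $3\le k\le\infty$, near the points under consideration. In [10], $k=4$.
- $\nabla f$ and $d^jf$ are derivatives of $f(x,\beta)$ with respect to $x\in\mathbf R^K$. Brackets denote contraction, so that $d^3f[v]$ is a matrix, $d^3f[v,v]$ a vector and $d^3f[v,v,v]$ a number.
- $\mathbf 1:=(1,\dots,1)^T\in\mathbf R^K$, and $I$ is an identity matrix.
- $S_M$ acts by permuting $q^1,\dots,q^M$. For $M=m+n$, the subgroup $S_m\times S_n$ permutes the first $m$ and the next $n$ of these vectors separately.

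### 2.2. Implicit Function Theorem

This is the only theorem that we quote.

**Theorem 1.** *Let $\Psi(X,s)$ be a $C^j$ map, $1\le j\le\infty$, from a neighborhood of $(X^*,s^*)\in\mathbf R^a\times\mathbf R^l$ to $\mathbf R^a$. Suppose that $\Psi(X^*,s^*)=0$ and that $d_X\Psi(X^*,s^*)$ has trivial kernel. Then, near $(X^*,s^*)$, the zero set of $\Psi$ is the graph of a $C^j$ function $X(s)$ defined near $s^*$.*

## 3. THE GRADIENT FLOW AND ITS SYMMETRIC BRANCH

The Lagrangian of (1) is

$$\mathscr L(q,\lambda,\beta)=\sum_{\nu=1}^N f(q^\nu,\beta)+\lambda^T\Big(\sum_{\nu=1}^N q^\nu-\mathbf 1\Big),\qquad \lambda\in\mathbf R^K.$$

By an *equilibrium* we mean an equilibrium of its gradient flow, that is, a solution of

$$\nabla f(q^\nu,\beta)+\lambda=0\quad(\nu=1,\dots,N),\qquad \sum_{\nu=1}^N q^\nu=\mathbf 1.\tag{2}$$

We work near an equilibrium for which all entries of $q$ are positive, so that all nearby equilibria have $q\in\Delta$.

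### 3.1. Singular Equilibria

**Definition 2.** Let $1<M\le N$. An equilibrium $(q^*,\lambda^*,\beta^*)$ is a *generic $M$-singular point* if the following hold.

1. The first $M$ subvectors of $q^*$ have a common value $p^*$.
2. The kernel of $B:=d^2f(p^*,\beta^*)$ is spanned by a unit vector $v$.
3. The matrices $R_\nu:=d^2f(q^{*\nu},\beta^*)$, $\nu>M$, are invertible.
4. The matrix $A:=BC+MI$ is invertible, where $C:=\sum_{\nu>M}R_\nu^{-1}$. If $M=N$, then $C=0$.

These are the standing hypotheses of [10], listed there after Definition 8. We need them only at the one point. Since $B$ is symmetric, $v^TB=0$.

### 3.2. The Symmetric Branch

Write $y=(p,q^{M+1},\dots,q^N,\lambda)$. The equilibria with $q^1=\dots=q^M=p$ are the zeros of

$$\Phi(y,\beta):=\Big(\nabla f(p,\beta)+\lambda,\ \ \big(\nabla f(q^\nu,\beta)+\lambda\big)_{\nu>M},\ \ Mp+\sum_{\nu>M}q^\nu-\mathbf 1\Big).$$

Let $(y^*,\beta^*)$ be the zero given by a generic $M$-singular point.

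**Lemma 3.** *The matrix $d_y\Phi(y^*,\beta^*)$ is invertible. For $e\in\mathbf R^K$, the solution of $d_y\Phi(y^*,\beta^*)\hat y=(e,0,0)$ has $\hat p=CA^{-1}e$.*

**Proof.** The equations are

$$B\hat p+\hat\lambda=e,\qquad R_\nu\hat q^\nu+\hat\lambda=0,\qquad M\hat p+\sum_{\nu>M}\hat q^\nu=0.$$

The last two give $\hat q^\nu=-R_\nu^{-1}\hat\lambda$ and $M\hat p=C\hat\lambda$. The first then reads $A\hat\lambda=Me$. Hence $\hat p=CA^{-1}e$, and $e=0$ forces $\hat y=0$. □

By Theorem 1, the zeros of $\Phi$ near $(y^*,\beta^*)$ form a curve $y_0(\beta)$, which we call the *symmetric branch*. Let $p_0(\beta)$ be its first component, and put

$$B(\beta):=d^2f(p_0(\beta),\beta),\qquad \kappa:=v^TB'(\beta^*)v.\tag{3}$$

The *crossing condition* is $\kappa\ne0$. We will see in Section 4.2 that $\kappa$ is the number called $c'(0)$ in [10].

## 4. SYMMETRY BREAKING BRANCHES

### 4.1. Existence of the Branches

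In the space of the variables $(q;\lambda)$, let

$$V:=\Big\{(a_1v,\dots,a_Mv,0,\dots,0;\,0)\ :\ a_i\in\mathbf R,\ \sum_i a_i=0\Big\}.$$

For positive integers $m,n$ with $m+n=M$, let $u_{(m,n)}\in V$ be the vector with $a_1=\dots=a_m=n/m$ and $a_{m+1}=\dots=a_M=-1$. The following is Theorem 17 of [10], together with local uniqueness.

**Theorem 4.** *Let $(q^*,\lambda^*,\beta^*)$ be a generic $M$-singular point with $\kappa\neq0$, and let $m,n$ be positive integers with $m+n=M$. Then there is a $C^{k-2}$ curve of equilibria $(q(t),\lambda(t),\beta(t))$, passing through this point at $t=0$, such that*

$$(q(t),\lambda(t))=(q^*,\lambda^*)+t\,u_{(m,n)}+w(t),\qquad w(t)\perp V.\tag{4}$$

*For $t\ne0$ its isotropy group in $S_M$ is $S_m\times S_n$. Every nearby equilibrium fixed by $S_m\times S_n$ lies on this curve or on the symmetric branch.*

**Proof.** For $x_1,x_2$ near $p^*$ we have

$$\nabla f(x_1,\beta)-\nabla f(x_2,\beta)=H(x_1,x_2,\beta)(x_1-x_2),\tag{5}$$

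where $H(x_1,x_2,\beta):=\int_0^1d^2f(x_2+\theta(x_1-x_2),\beta)\,d\theta$ is of class $C^{k-2}$. Consider the system

$$\begin{aligned}
\nabla f(p+s_1z,\beta)+\lambda&=0,\\
\nabla f(q^\nu,\beta)+\lambda&=0\qquad(\nu>M),\\
Mp+\textstyle\sum_{\nu>M}q^\nu-\mathbf 1&=0,\\
H(p+s_1z,\,p+s_2z,\,\beta)\,z&=0.
\end{aligned}\tag{6}$$

The parameters are $s_1,s_2\in\mathbf R$. The unknowns are $y$, $\beta$, and a vector $z$ in the hyperplane $v^Tz=1$, so there are as many unknowns as equations. For $s_1=s_2=0$ the system is

$$\Phi(y,\beta)=0,\qquad d^2f(p,\beta)z=0,$$

and it has the solution $(y^*,\beta^*,v)$.

Let $(\hat y,\hat\beta,\hat z)$, with $\hat z\perp v$, be in the kernel of the linearization at this solution. By Lemma 3, the linearization of $\Phi=0$ gives $\hat y=\hat\beta\,y_0'(\beta^*)$. The remaining equation is then

$$B\hat z+\hat\beta\,B'(\beta^*)v=0.$$

Multiplying by $v^T$ gives $\hat\beta\kappa=0$. Thus $\hat\beta=0$, $\hat y=0$, and $\hat z\in\ker B\cap v^\perp=\{0\}$. By Theorem 1, system (6) has a locally unique solution $(y,\beta,z)$, which is a $C^{k-2}$ function of $(s_1,s_2)$.

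Now take $s_1=nt/m$ and $s_2=-t$, and set

$$q^1=\dots=q^m=p+s_1z,\qquad q^{m+1}=\dots=q^M=p+s_2z.\tag{7}$$

These $M$ vectors have sum $Mp$. By (5) and the last line of (6), $\nabla f$ takes the same value at all of them. The first three lines of (6) therefore give (2).

For $t\ne0$ the two values in (7) differ, so the isotropy group is $S_m\times S_n$. Each of the first $M$ subvectors of $w(t)$ has the form $p-p^*+s_i(z-v)$. These all have the same inner product with $v$, so $w(t)\perp V$. This proves existence.

For uniqueness, take a nearby equilibrium whose two groups have values $x_1$ and $x_2$. If $x_1=x_2$, it lies on the symmetric branch. Otherwise (5) shows that the unit vector along $x_1-x_2$ is annihilated by a matrix close to $B$, and so it is close to $\pm v$. Put

$$z=\frac{x_1-x_2}{v^T(x_1-x_2)},\qquad p=\frac{mx_1+nx_2}{M},\qquad t=\frac mM\,v^T(x_1-x_2).$$

Then $(z,p,t)$ is close to $(v,p^*,0)$, and (6) and (7) hold with $s_1=nt/m$ and $s_2=-t$. By local uniqueness for (6), the equilibrium lies on our curve. □

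### 4.2. The Crossing Condition in Reduced Form

In [10] the theorem is phrased in terms of a Liapunov–Schmidt reduction. This subsection serves only to match the two statements.

Let $L(\beta)$ be the Hessian of $\mathscr L$ in $(q,\lambda)$ along the symmetric branch, and let $L:=L(\beta^*)$. The kernel of $L$ is defined by

$$B\hat q^\nu+\hat\lambda=0\ \ (\nu\le M),\qquad R_\nu\hat q^\nu+\hat\lambda=0\ \ (\nu>M),\qquad \sum_\nu\hat q^\nu=0.$$

Average the first $M$ equations and apply Lemma 3. This shows that $\hat\lambda$, the $\hat q^\nu$ with $\nu>M$, and $\sum_{\nu\le M}\hat q^\nu$ all vanish. It follows that $\ker L=V$.

Let $P$ be the orthogonal projection onto $V$, and let $Q^*:=(q^*,\lambda^*)$. For $x\in V$, the reduced map of [10] is

$$r(x,\beta)=P\,\nabla\mathscr L(Q^*+x+U(x,\beta),\beta),$$

where $U\in V^\perp$ is the locally unique solution of $(I-P)\nabla\mathscr L(Q^*+x+U,\beta)=0$. The function $c$ is defined by $d_xr(0,\beta)=c(\beta-\beta^*)I$; see [10, (42), (49)].

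**Lemma 5.** *At a generic $M$-singular point, $c'(0)=\kappa$.*

**Proof.** The symmetric branch lies in $Q^*+V^\perp$, so it equals $Q^*+U(0,\beta)$. Hence, for a unit vector $x\in V$,

$$c(\beta-\beta^*)=x^TL(\beta)\big(x+d_xU(0,\beta)x\big).$$

Differentiating the equation for $U$ gives $L\,d_xU(0,\beta^*)=0$, and so $d_xU(0,\beta^*)=0$. Since also $x^TL=0$, we obtain $c'(0)=x^TL'(\beta^*)x=\sum_i a_i^2\,v^TB'(\beta^*)v=\kappa$. □

Thus Theorem 4 has the hypotheses of [10, Theorem 17]. By (4), $w(t)=U(tu_{(m,n)},\beta(t))$ and $r(tu_{(m,n)},\beta(t))=0$, which is its conclusion. The term $w(t)$ is suppressed in the notation of [10]. It cannot be dropped in the original variables, as Example 8 shows.

### 4.3. Transcritical, Subcritical and Supercritical Branches

From now on, derivatives of $f$ written without an argument are evaluated at $(p^*,\beta^*)$. Put

$$b:=d^3f[v,v],\qquad \tau:=v^Tb=d^3f[v,v,v].$$

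Let $B^-$ be the Moore–Penrose inverse of $B$, so that $B^-B=I-vv^T$.

**Theorem 6.** *Assume the hypotheses of Theorem 4 with $k\ge4$, and let $\alpha:=n/m$. Then*

$$\beta'(0)=\frac{(1-\alpha)\,\tau}{2\kappa}.\tag{8}$$

*In particular, the branch is transcritical, that is $\beta'(0)\neq0$, exactly when $m\ne n$ and $\tau\ne0$. If $m=n$ or $\tau=0$, then*

$$\kappa\,\beta''(0)=\alpha\,b^TCA^{-1}b+(\alpha-1)^2\,b^TB^-b-\frac{\alpha^2-\alpha+1}{3}\,d^4f[v,v,v,v].\tag{9}$$

**Proof.** Along the branch $s_1=\alpha t$ and $s_2=-t$, and $y,\beta,z$ are $C^2$ functions of $t$. Expand the two equations $\nabla f(p+s_iz,\beta)+\lambda=0$ about $p$, and average them with weights $m/M$ and $n/M$. Since $ms_1+ns_2=0$ and $ms_1^2+ns_2^2=M\alpha t^2$, we get

$$\Phi(y,\beta)=\big(-\tfrac{\alpha}{2}t^2b,\,0,\,0\big)+o(t^2).$$

As $\Phi(y_0(\beta),\beta)=0$, the left side equals $(d_y\Phi(y^*,\beta^*)+o(1))(y-y_0(\beta))$. Lemma 3 gives

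$$p=p_0(\beta)-\tfrac\alpha2t^2\,CA^{-1}b+o(t^2).\tag{10}$$

Next expand the integrand in the last line of (6) about $p$. The mean values of $s$ and $s^2$ between $s_2$ and $s_1$ are $(\alpha-1)t/2$ and $(\alpha^2-\alpha+1)t^2/3$. Using (10) to expand $d^2f(p,\beta)$, we find

$$B(\beta)z-\frac\alpha2t^2\,d^3f[CA^{-1}b,v]+\frac{\alpha-1}2\,t\,d^3f(p,\beta)[z,z]+\frac{\alpha^2-\alpha+1}6\,t^2\,d^4f[v,v,v]=o(t^2).\tag{11}$$

The terms of order $t$ give

$$Bz'(0)+\beta'(0)B'(\beta^*)v+\tfrac{\alpha-1}2\,b=0.\tag{12}$$

Multiplying by $v^T$ proves (8).

Suppose now that $\beta'(0)=0$. Since $z'(0)\perp v$, equation (12) gives $z'(0)=-\frac{\alpha-1}2B^-b$. Moreover $\beta-\beta^*=O(t^2)$, and $p-p^*=O(t^2)$ by (10). Multiply (11) by $v^T$ and use $v^TB=0$. The terms of order $t^2$ give

$$\frac\kappa2\beta''(0)-\frac\alpha2\,b^TCA^{-1}b+(\alpha-1)\,b^Tz'(0)+\frac{\alpha^2-\alpha+1}6\,d^4f[v,v,v,v]=0.$$

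Substituting for $z'(0)$ proves (9). □

The bifurcation discriminator of [10, Definition 19] is

$$\zeta:=3\,b^TB^-(I-\rho MA^{-1})b-d^4f[v,v,v,v],\qquad \rho:=\frac{mn}{m^2-mn+n^2}.$$

**Corollary 7.** *Under the hypotheses of Theorem 6, if $m=n$ or $\tau=0$, then*

$$\beta''(0)=\frac{\alpha^2-\alpha+1}{3\kappa}\,\big(\zeta+3\tau\,v^TCA^{-1}b\big).\tag{13}$$

*Suppose further that $\kappa>0$, and that either $\tau=0$ or $m=n=N/2$. Then the branch is subcritical ($\beta''(0)<0$) if $\zeta<0$, and supercritical ($\beta''(0)>0$) if $\zeta>0$.*

**Proof.** We have $I-\rho MA^{-1}=(1-\rho)I+\rho BCA^{-1}$ and $b^TB^-B=b^T-\tau v^T$. Hence

$$\zeta+3\rho\tau\,v^TCA^{-1}b=3\rho\,b^TCA^{-1}b+3(1-\rho)\,b^TB^-b-d^4f[v,v,v,v].$$

By (9), the right side is $3\kappa\beta''(0)/(\alpha^2-\alpha+1)$. Also $\rho\tau=\tau$, because $\rho=1$ when $m=n$. This proves (13). The term added to $\zeta$ vanishes if $\tau=0$, and also if $M=N$, since then $C=0$. □

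## 5. EXAMPLES

Both examples have $K=1$, $N=3$ and $v=1$. In both, $f$ is affine in $\beta$, as in an annealing problem.

**Example 8.** Let

$$f(x,\beta)=\tfrac12(\beta-1)\big(x-\tfrac13\big)^2+\tfrac13\big(x-\tfrac13\big)^3.$$

The point $q^*=(\frac13,\frac13,\frac13)$, $\lambda^*=0$, $\beta^*=1$ is a generic $3$-singular point, with $A=3$, $\kappa=1$ and $\tau=2$. Substitution in (2) shows that the branch of type $(1,2)$ is

$$q(t)=q^*+t\,(2,-1,-1),\qquad \lambda(t)=-2t^2,\qquad \beta(t)=1-t.$$

Thus $\beta'(0)=-1$, in agreement with (8) and contrary to [10, Theorem 18]. Note also that $w(t)\ne0$ for $t\neq0$.

Genericity does not exclude this behavior. For any function $C^4$-close to $f$, the same $q^*$ is stationary for all $\beta$. The second $x$-derivative at $x=\frac13$ has a simple zero near $\beta=1$, and the third is nonzero there. So $\beta'(0)\ne0$ by (8).

The argument in [10] fails where equivariance is used to pass from the vanishing of the diagonal second derivatives of $r$ to the vanishing of all of them. For $M\ge3$, the gradient of $\sum_i a_i^3$ on $V$ is a nonzero equivariant quadratic map.

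**Example 9.** Let $f$ be a polynomial, affine in $\beta$, with

$$\nabla f(x,\beta)=\big(x-\tfrac15\big)\big(x-\tfrac25\big)(x+\beta-1).$$

The point $q^*=(\frac25,\frac25,\frac15)$, $\lambda^*=0$ is an equilibrium for every $\beta$, and it is a generic $2$-singular point at $\beta^*=\frac35$. Here

$$B=B^-=0,\qquad C=25,\qquad A=2,\qquad \kappa=\tfrac15,\qquad b=\tau=\tfrac25,\qquad d^4f=6.$$

So $\zeta=-6$, and [10, Theorem 20] predicts a subcritical branch.

However, for small $t\ne0$ the numbers $q^1,q^2,q^3$ on the branch are the three distinct roots of the cubic $\nabla f(\cdot,\beta)+\lambda$. Their sum is therefore $\frac85-\beta$, and the constraint forces $\beta(t)\equiv\frac35$. This agrees with (13), since $3\tau CA^{-1}b=6$.

The sign can also be reversed. Subtract $(x-\frac25)^3(x-\frac15)$ from $\nabla f$. Among the quantities displayed above, this changes only $C$, to $\frac{125}6$, and $d^4f$, to $\frac{24}5$. Then $\zeta=-\frac{24}5$, while (9) gives $\beta''(0)=\frac13$.
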